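# Curvature Can Prevent Convergence of Riemannian Diffusion under Fréchet-Mean and Multi-Round Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the agents of Riemannian diffusion adaptation come to rest when gradients are exact and the step size is constant. The answer depends on how they combine their estimates. With one round of tangent-space averaging, the recursion has an exact Lyapunov function, and it converges for analytic, geodesically non-convex costs. Two apparently more accurate rules, the weighted Fréchet mean and repeated tangent-space averaging, lose this property. On every compact non-flat manifold, and for every connected network with a positive definite mixing matrix other than the equally weighted complete graph, we construct costs for which the agents travel around a closed curve forever. This happens for every sufficiently small step size $\mu$, at a speed of exact order $\mu^3$. These two rules therefore converge for all analytic costs if and only if the manifold is flat. We also give a corrected multi-round rule that restores convergence with no additional communication rounds. Finally, we compute the speed of circulation for principal component analysis (PCA) over a ring.

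## I. Introduction

Consider $K$ agents, each holding a smooth and possibly geodesically non-convex (g-non-convex) cost $J_k$ on a Riemannian manifold $\mathcal M$. Their common task is

$$\min_{w\in\mathcal M}\; J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w).\tag{1}$$

In diffusion adaptation, each agent takes a gradient step and then averages with its neighbors. On a manifold it can average once in its tangent space, repeat that operation several times, or compute a weighted Fréchet mean. In Euclidean space, each of these is multiplication by a symmetric matrix, and one convergence theory covers them all. On a manifold, they differ from linear averaging only at third order in the disagreement. We show that these third-order terms can decide whether the iterates converge.

### A. Related work

In Euclidean space, Zeng and Yin [2] proved convergence of the iterates of constant step-size decentralized gradient descent under the Kurdyka–Łojasiewicz property. Iakovidou and Wei [3] did so for the adapt-then-combine recursion, with a positive definite mixing matrix and any fixed number of combination rounds. Both proofs use the linearity of averaging.

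On manifolds, tangent-space averaging was studied as a consensus protocol in [4] and as part of an optimization method in [5]–[7]. Wang, Borsoi, Richard and Sayed [1] analyzed this method for g-non-convex costs and constant step sizes. They bound the Fréchet variance, the gradients and, under a Polyak–Łojasiewicz (PL) condition, the optimality gap, each up to a residual. Fréchet-mean combination is analyzed in [8], [9]. For that rule, Nguyen and Uribe [9] obtain an $O(T^{-1/2})$ stationarity bound with diminishing step sizes. Multiple consensus rounds appear in extrinsic methods such as [10]. None of these bounds decides whether the constant step-size iterates of the intrinsic methods have a limit. Table I summarizes the comparison.

**Table I. Results for non-convex costs.**

| | Geometry | Combination | Step size | Result |
|---|---|---|---|---|
| [2] | Euclidean | one round | constant | iterates converge |
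| [3] | Euclidean | $m$ rounds | constant | iterates converge |
| [1] | Riemannian | one round | constant | bounds up to a residual |
| [9] | Riemannian | Fréchet mean | diminishing | stationarity rate |
| **This work** | Riemannian | one round, or $m$ corrected rounds | constant | **iterates converge** |
| **This work** | Riemannian | Fréchet mean, or $m\ge2$ rounds | constant | **always converge iff flat** |

Several ideas below come from elsewhere. Our Lyapunov function extends that of [3]. It uses the description of a Riemannian gradient step through the cost $d^2/2$, as in Léger and Aubin-Frankowski [11]. Expansions of Fréchet means in terms of curvature appear in Pennec [12]. The mechanism behind the circulation resembles swimming in curved space, where cyclic changes of shape displace a body [13], [14]. Charles and Rush [15] showed that repeated *gradient* steps can produce non-conservative dynamics already in Euclidean space. The effect studied here comes from the *combination* step and vanishes in flat space.

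### B. Contributions

First, we derive the motion of the network's Fréchet mean through order $\mu^3$ (Theorem 1). It is a gradient step on a modified cost plus an explicit curvature drift. Second, we prove convergence of the iterates for the algorithm of [1] and for a new multi-round extension (Theorem 2). Third, and mainly, we show that under the other two rules any nonzero curvature can sustain perpetual circulation (Theorem 3). This yields a characterization of flat manifolds (Theorem 4).

Sections II and III fix the notation and the algorithms. Section IV treats agreement and the motion of the mean, and Section V treats convergence. Section VI gives two examples. Proofs are in the appendices.

## II. Background

We write $d$ for the geodesic distance and $\log_x=\exp_x^{-1}$. The curvature tensor is $R(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$. The sectional curvature of an orthonormal pair is then $\kappa(\tau,\nu)=\langle R(\tau,\nu)\nu,\tau\rangle$, and $\mathcal M$ is *flat* if $R\equiv0$. The space $\mathcal M^K$ carries the product metric. Its *diagonal* is the set of configurations in which all agents agree.

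For a tuple $x=(x_1,\dots,x_K)$ of scalars or of vectors in one tangent space, set

$$\bar x=\frac1K\sum_k x_k,\qquad \langle x,y\rangle_K=\frac1K\sum_k\langle x_k,y_k\rangle,\qquad \|x\|^2=\langle x,x\rangle_K.$$

A $K\times K$ matrix acts on a tuple through the agent index.

Let $\mathcal B$ be a g-convex set with curvature in $[\kappa_{\min},\kappa_{\max}]$, where $\kappa_{\min}\le0\le\kappa_{\max}$. We call it *admissible* if its diameter $B$ is below both the injectivity radius and $\pi/(2\sqrt{\kappa_{\max}})$. As in [1], put

$$\zeta_1=B\sqrt{-\kappa_{\min}}\coth(B\sqrt{-\kappa_{\min}}),\qquad \zeta_2=B\sqrt{\kappa_{\max}}\cot(B\sqrt{\kappa_{\max}}),$$

each read as $1$ when the corresponding curvature bound is zero. Hessian comparison gives $\nabla^2\frac12d^2(\cdot,y)\succeq\zeta_2I$ on $\mathcal B$ for $y\in\mathcal B$.

Points $x_\ell$ in a sufficiently small ball, with probability weights $\pi_\ell$, have a unique Fréchet mean $y$. It lies in that ball and satisfies $\sum_\ell\pi_\ell\log_yx_\ell=0$ [16]. It depends smoothly on the points by the implicit function theorem. We will use the following standard expansions.

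**Lemma 1.** *In normal coordinates at $z$, let $x,y,\xi,x_\ell$ be of size $O(\epsilon)$, and let $R$ be evaluated at $z$. Then*

$$\begin{aligned}\exp_x\xi&=x+\xi-\tfrac13R(x,\xi)\xi+O(\epsilon^4),\\ \log_xy&=y-x+\tfrac13R(x,y-x)(y-x)+O(\epsilon^4).\end{aligned}\tag{2}$$

*With $\hat x=\sum_\ell\pi_\ell x_\ell$, the weighted Fréchet mean equals*

$$\hat x+\tfrac13\sum_\ell\pi_\ell R(\hat x,x_\ell)x_\ell+O(\epsilon^4).\tag{3}$$

*For smooth $f$, let $g=\nabla f(z)$ and $H=\nabla^2f(z)$, and define $Z$ by $\langle Z(x),a\rangle=(\nabla_a\nabla^2f)(x,x)$. Then*

$$\nabla f(x)=g+Hx+\tfrac12Z(x)+\tfrac23R(g,x)x+O(\epsilon^3).\tag{4}$$

*Proof.* See Appendix A.

## III. The algorithm and assumptions

### A. Three combination rules

Let $C$ be the matrix of combination weights, let $\alpha\in(0,1]$ be the combination step size, and put $W=(1-\alpha)I+\alpha C$. We study

$$\phi_{k,t+1}=\exp_{w_{k,t}}\big(-\mu\nabla J_k(w_{k,t})\big),\qquad w_{t+1}=\mathsf C(\phi_{t+1}),\tag{5}$$

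where $\mathsf C$ is one of the following rules.

**Tangent-space averaging.** The rule $\mathsf T_m$ is the $m$-fold composition of

$$\mathsf T_1(\phi)_k=\exp_{\phi_k}\Big(\sum_\ell W_{k\ell}\log_{\phi_k}\phi_\ell\Big).$$

With $\mathsf T_1$, recursion (5) is the algorithm of [1] with exact gradients.

**Fréchet-mean combination.** This is the rule of [9]:

$$\mathsf F(\phi)_k=\arg\min_w\sum_\ell W_{k\ell}\,d^2(w,\phi_\ell).$$

**Corrected averaging.** Let $\Pi(\phi)=\frac14\sum_{k,\ell}W_{k\ell}d^2(\phi_k,\phi_\ell)$, which is $\alpha/4$ times the consensus bias of [1]. We introduce

$$\mathsf G_m(\phi)=\exp_\phi\big(-\nabla\Psi_m(\phi)\big),\qquad \Psi_m=m\Pi-\frac12\sum_{j=0}^{m-2}(m-1-j)\big\langle\nabla\Pi,(I-\nabla^2\Pi)^j\nabla\Pi\big\rangle.\tag{6}$$

In particular, $\mathsf G_1=\mathsf T_1$. Throughout, $A=W^m$, where $m=1$ for the rule $\mathsf F$.

### B. Modeling conditions

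The next two assumptions are in force throughout.

**Assumption 1 (Graph).** The matrix $C$ is symmetric and doubly stochastic, its graph is connected, and $W$ is positive definite.

Positive definiteness is also assumed in [3], and it is automatic for $\alpha<1/2$. We call the network *uniform* if all off-diagonal entries of $W$ are equal. Let $\rho<1$ be the largest eigenvalue of $A$ on $\mathbf 1^\perp$. Let $D$ be the inverse of $I-A$ on $\mathbf 1^\perp$, extended by $D\mathbf 1=0$, and let $E=AD$. Both $D$ and $E$ are positive definite on $\mathbf 1^\perp$.

**Assumption 2 (Manifold and costs).** The manifold is compact, connected and without boundary. The metric and the costs are smooth.

The *analytic case* means that the manifold, the metric and the costs are real-analytic. Constants in $O(\cdot)$ never depend on $\mu$ or $t$. In Section IV they depend on the costs only through a bound on their $C^4$ norms.

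To compare the rules, take tuples in $T_z\mathcal M$, write $x^{(j)}=W^jx$, and define

$$\beta(x,y)=\frac1{3K}\sum_kR(y_k,x_k)(x_k+y_k),$$

$$\Omega_z(x)=\begin{cases}\displaystyle\sum_{j=0}^{m-1}\beta(x^{(j)},x^{(j+1)})-\beta(x,x^{(m)})&\text{for }\mathsf T_m,\\[3mm] \displaystyle\frac1{3K}\sum_kR(x^{(2)}_k,x_k)x_k-\beta(x,x^{(1)})&\text{for }\mathsf F.\end{cases}\tag{7}$$

**Lemma 2.** *Each rule is smooth near the diagonal. In normal coordinates at $z$, its output is $y=Ax+O(\|x\|^2)$. Moreover:*

*(a) For $\mathsf T_m$ and $\mathsf F$, we have $y=Ax+O(\|x\|^3)$ and*

$$\bar y=\bar x+\beta(x,Ax)+\Omega_z(x)+O(\|x\|^4).\tag{8}$$

*(b) The rule $\mathsf G_m$ can be computed in $m$ rounds, each agent sending one point or one tangent vector per round.*

*(c) If $\mathcal M$ is flat, then $\mathsf T_m=\mathsf G_m$ and $\mathsf F=\mathsf G_1$ near the diagonal.*

*Proof.* See Appendix B.

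## IV. Network agreement

Let $z_t$ be the Fréchet mean of $w_{1,t},\dots,w_{K,t}$, and let $u_{k,t}=\log_{z_t}w_{k,t}$. The Fréchet variance of [1] is $K\|u_t\|^2$. The *initial diameter* is $\max_{k,\ell}d(w_{k,0},w_{\ell,0})$.

### A. Agreement after sufficient iterations

**Lemma 3.** *Let $\rho_1=(1+\rho)/2$. For each rule there are $r_0,\mu_0>0$ such that, if the initial diameter is at most $r_0$ and $\mu\le\mu_0$, then (5) is defined for all $t$ and*

$$\|u_t\|\le\rho_1^t\|u_0\|+O(\mu),\qquad d(z_t,z_{t+1})=O(\mu+\|u_t\|^2).$$

*Proof.* See Appendix C.

All three rules thus keep the agents within $O(\mu)$ of one another after a transient. The cluster is free to move over the whole manifold, and we now determine how it moves.

### B. Motion of the Fréchet mean

At a point $z$, let $g_k=\nabla J_k(z)$, $H_k=\nabla^2J_k(z)$ and $(Hx)_k=H_kx_k$. Define

$$v=-Eg,\qquad Q=\tfrac12\langle g,v\rangle_K,\qquad S=\tfrac12\langle v,Hv\rangle_K,\qquad \Theta=\Omega_z(-Dg).\tag{9}$$

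Here $Q$ and $S$ are functions on $\mathcal M$, and $\Theta$ is a vector field.

**Theorem 1.** *Use $\mathsf T_m$ or $\mathsf F$ under the conditions of Lemma 3, with $\mu$ sufficiently small. There is $t_o=O(\log(1/\mu))$ such that, for all $t\ge t_o$,*

$$\log_{z_t}z_{t+1}=-\mu\nabla\big(J+\mu Q+\mu^2S\big)(z_t)+\mu^3\Theta(z_t)+O\big(\mu^3|\nabla J(z_t)|+\mu^4\big).\tag{10}$$

*Proof.* See Appendix D.

The corrections $Q$ and $S$ are present in flat space too, and they only modify the cost. The curvature tensor appears explicitly only in $\Theta$. For $\mathsf T_1$ we have $\Theta\equiv0$, because the curvature terms of the adaptation and combination steps cancel.

The swimming analogy suggests why. In steady state under $\mathsf T_1$, the configuration goes out along a geodesic and returns along the same one. Under $\mathsf T_m$ it traces a polygon with $m+1$ sides, and (7) is the integral of a curvature one-form around that polygon.

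## V. Convergence analyses

### A. An exact descent inequality

For $\mathsf G_m$, and in particular for $\mathsf T_1$, define

$$\Phi(w,\phi)=\mu\sum_kJ_k(w_k)+\Psi_m(\phi)-\tfrac12d^2(w,\phi),\qquad \Phi_t=\Phi(w_t,\phi_{t+1}).\tag{11}$$

In Euclidean space, $\Phi(A\phi,\phi)/\mu$ is the Lyapunov function of [3].

**Lemma 4.** *Use $\mathsf G_m$. Suppose an admissible set $\mathcal B$ contains the geodesics traced by the agents in the moves $w_t\to\phi_{t+1}\to w_{t+1}\to\phi_{t+2}$. If $\nabla^2J_k\preceq LI$ on $\mathcal B$ and $\nabla^2\Psi_m\preceq\Lambda I$ on $\mathcal B^K$, then*

$$\Phi_{t+1}\le\Phi_t-\frac{\zeta_2-\mu L}2\,d^2(w_t,w_{t+1})-\frac{\zeta_2-\Lambda}2\,d^2(\phi_{t+1},\phi_{t+2}).\tag{12}$$

*Proof.* See Appendix E.

Inequality (12) has no additive residual, however much the local costs differ. This gives convergence of the iterates.

**Theorem 2.** *Suppose that either*

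*(i) the rule is $\mathsf G_m$ with $m\ge1$, and the initial diameter and $\mu$ are sufficiently small; or*

*(ii) the rule is $\mathsf T_1$, all update geodesics stay in one compact admissible set on which $\nabla^2J_k\preceq LI$, and $\alpha<\zeta_2/(2\zeta_1)$ and $\mu L<\zeta_2$.*

*Then $\sum_td^2(w_t,w_{t+1})<\infty$. In the analytic case, $\sum_td(w_t,w_{t+1})<\infty$, so the iterates converge.*

*Proof.* See Appendix F.

Case (ii) uses the confinement assumption of [1]. Case (i) needs no confinement. For $\mathsf T_1$ in case (i), Theorem 1 also locates the limit: $|\nabla J(z_\infty)|=O(\mu)$ and $|\nabla(J+\mu Q+\mu^2S)(z_\infty)|=O(\mu^3)$.

### B. Networks on which the drift is nonzero

**Lemma 5.** *Use $\mathsf F$, or $\mathsf T_m$ with $m\ge2$. There is a function $\theta(p,q)$ of $p,q\in\mathbf 1^\perp$, linear in $p$ and quadratic in $q$, such that for all orthonormal $\tau,\nu\in T_z\mathcal M$,*

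$$\langle\Omega_z(p\tau+q\nu),\tau\rangle=\tfrac13\kappa(\tau,\nu)\,\theta(p,q).\tag{13}$$

*The function $\theta$ depends only on $W$ and the rule. It vanishes identically if and only if the network is uniform.*

*Proof.* See Appendix G.

### C. Perpetual circulation

Let $\gamma$ be a smooth embedded closed curve, with arc length $s$ and unit tangent $\tau$. When $z_t$ is near $\gamma$, let $s_t\in\mathbb R$ be the parameter of its nearest point on $\gamma$, counting full turns.

**Lemma 6.** *Use $\mathsf T_m$ or $\mathsf F$. Suppose that along $\gamma$:*

- *$\nabla J=0$, and $\nabla^2J$ is positive definite on the normal spaces;*
- *$\nabla Q=0$;*
- *$\langle\Theta-\nabla S,\tau\rangle$ equals a constant $\omega$.*

*Then there are $r,c,\mu_0>0$ with the following property. If $\mu\le\mu_0$ and all agents start within distance $r$ of a common point of $\gamma$, then for all $t\ge c\mu^{-1}\log(1/\mu)$,*

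$$d(z_t,\gamma)=O(\mu^2),\qquad s_{t+1}-s_t=\omega\mu^3+O(\mu^4).\tag{14}$$

*If the costs are perturbed by at most $\delta\le\mu^2$ in $C^4$ norm, the same holds with $O(\mu^4)$ replaced by $O(\mu^4+\mu\delta)$.*

*Proof.* See Appendix H.

Our main result is that these conditions can be met with $\omega\ne0$ wherever there is curvature.

**Theorem 3.** *Let the network be non-uniform, and use $\mathsf F$, or $\mathsf T_m$ with $m\ge2$. Let $\gamma$ be any smooth embedded closed curve with a smooth unit normal field $\nu$ such that $\kappa(\tau,\nu)\not\equiv0$. Then there are smooth costs, independent of $\mu$, such that:*

*(a) $\gamma$ is the set of global minimizers of $J$, and $J$ satisfies the PL condition near $\gamma$;*

*(b) the conclusions of Lemma 6 hold with some $\omega\ne0$.*

*If the manifold, the metric, $\gamma$ and $\nu$ are analytic, the costs can be chosen analytic.*

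*Proof.* See Appendix I.

For every small $\mu$ and an open set of initializations, the agents therefore complete infinitely many laps of $\gamma$. For each such $\mu$, this persists on an open set of costs. The step lengths do not tend to zero, so no bounded function can decrease as in (12) with positive coefficients.

The mean stays within $O(\mu^2)$ of the minimizers throughout the circulation. This is why bounds on gradients, optimality gaps or disagreement do not detect it.

### D. A characterization of flatness

**Theorem 4.** *Let the manifold and its metric be analytic, and let the network be non-uniform. Use $\mathsf F$, or $\mathsf T_m$ with $m\ge2$. The following are equivalent:*

*(i) $\mathcal M$ is flat.*

*(ii) For every choice of analytic costs, the iterates converge whenever the initial diameter and $\mu$ are sufficiently small.*

*Proof.* If $\mathcal M$ is flat, apply Lemma 2(c), Lemma 3 and Theorem 2(i). Otherwise, choose a tangent plane with nonzero curvature at some point $o$. Let $\gamma$ be the image under $\exp_o$ of a small centered circle in that plane, and let $\nu$ be the radial unit field. Both are analytic. The field $\nu$ is normal by the Gauss lemma, and $\kappa(\tau,\nu)\neq0$ by continuity. Theorem 3 shows that (ii) fails. ∎

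The curve in this proof lies in an arbitrarily small ball. Confining the iterates to a small g-convex set therefore does not prevent circulation. Replacing $\mathsf T_m$ by $\mathsf G_m$ does prevent it, with the same number of rounds and the same linearization $W^m$. The price is the local evaluation of derivatives of $d^2$ up to third order.

## VI. Example applications

### A. Distributed PCA over a ring

Place $K\ge7$ agents on a ring with $C_{k,k\pm1}=1/2$, and let $\alpha<1/2$. Let $O_k$ be the rotation by $2\pi k/K$ about the third axis. On the unit sphere of $\mathbb R^3$, take

$$J_k(w)=-\tfrac12w^TO_k\Sigma O_k^Tw,\qquad \Sigma=\begin{pmatrix}3&-1&-1\\-1&3&0\\-1&0&2\end{pmatrix}\succ0.$$

Each agent sees a rotated copy of one covariance matrix. The average covariance is $\mathrm{diag}(3,3,2)$, so the leading principal directions form the equator.

**Proposition 1.** *Let $a=1-\alpha+\alpha\cos(4\pi/K)$ and $b=1-\alpha+\alpha\cos(2\pi/K)$. The conclusions of Lemma 6 hold along the equator, oriented by increasing longitude, with*

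$$\omega=-\frac{b-a}{12(1-b)^2}\quad\text{for }\mathsf F,\qquad\qquad \omega=\frac{(b-a)(1-b^3)}{12(1+a)(1-b^2)^2}\quad\text{for }\mathsf T_2.\tag{15}$$

*Proof.* See Appendix J.

On the same data, the estimated principal direction turns westward forever under $\mathsf F$ and eastward forever under $\mathsf T_2$. It converges under $\mathsf T_1$ and $\mathsf G_2$. For $K=8$ and $\alpha=1/4$, the constants in (15) are about $-2.75$ and $0.086$.

### B. Unbounded iterates in the hyperbolic plane

Apply Theorem 3 to a simple closed geodesic of a compact orientable hyperbolic surface, and lift the costs to the hyperbolic plane. The lifted costs are analytic, each of their covariant derivatives is bounded, and $J$ attains its minimum.

Near the diagonal, the recursion commutes with the covering map. Under $\mathsf F$, or $\mathsf T_m$ with $m\ge2$, the agents therefore follow a geodesic to infinity at speed $|\omega|\mu^3+O(\mu^4)$. Under $\mathsf G_m$, their paths have finite length. The choice of combination rule can thus decide even whether the iterates are bounded.

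## VII. Conclusion

With exact gradients and a small constant step size, one round of tangent-space averaging converges for analytic costs, whatever the curvature. So does its corrected multi-round extension. On non-uniform networks, Fréchet-mean combination and repeated averaging have this guarantee exactly when the manifold is flat. On uniform networks the cubic drift vanishes, and our argument does not decide whether a higher-order drift remains. Gradient noise and indefinite mixing matrices are not treated here.

## Appendix A. Proof of Lemma 1

In normal coordinates, the metric and the Christoffel symbols satisfy

$$\langle a,b\rangle_x=\langle a-\tfrac13R(a,x)x,\,b\rangle+O(|x|^3|a||b|),\qquad \Gamma_x(\xi,\xi)=\tfrac23R(x,\xi)\xi+O(|x|^2|\xi|^2).$$

Since $R(x+s\xi,\xi)=R(x,\xi)$, the geodesic from $x$ with velocity $\xi$ has coordinate acceleration $-\frac23R(x,\xi)\xi+O(\epsilon^4)$. Integrating twice gives the first formula of (2), and inverting it gives the second.

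Substituting (2) into $\sum_\ell\pi_\ell\log_yx_\ell=0$ gives

$$y=\hat x+\tfrac13\sum_\ell\pi_\ell R(\hat x,x_\ell-\hat x)(x_\ell-\hat x)+O(\epsilon^4).$$

This is (3), because $R(\hat x,\hat x)=0$.

The cubic Taylor term of $f\circ\exp_z$ is $\frac16(\nabla_x\nabla^2f)(x,x)$. The Ricci identity gives

$$(\nabla_x\nabla^2f)(a,x)=\langle Z(x)+R(g,x)x,\,a\rangle.$$

The coordinate gradient of the cubic term is therefore $\frac12Z(x)+\frac13R(g,x)x$. Applying the inverse metric to the full coordinate gradient adds another $\frac13R(g,x)x$, which proves (4). ∎

## Appendix B. Proof of Lemma 2

Smoothness follows from that of $d^2$ and of the Fréchet mean near the diagonal. By (2), the cubic part of $\mathsf T_1(x)_k$ is

$$\tfrac13\sum_\ell W_{k\ell}R(x_k,x_\ell-x_k)(x_\ell-x_k)-\tfrac13R(x_k,x_k^{(1)}-x_k)(x_k^{(1)}-x_k).$$

This simplifies to $\frac13\sum_\ell W_{k\ell}R(x_k,x_\ell)x_\ell-\frac13R(x_k,x^{(1)}_k)x^{(1)}_k$. Since $W$ is symmetric, its average over $k$ is $\beta(x,x^{(1)})$. Since $W$ preserves averages, $m$ rounds give (8) for $\mathsf T_m$.

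By (3), the cubic part of $\mathsf F(x)_k$ is $\frac13\sum_\ell W_{k\ell}R(x_k^{(1)},x_\ell)x_\ell$. Its average is $\frac1{3K}\sum_\ell R(x_\ell^{(2)},x_\ell)x_\ell$. Neither rule has a quadratic part, so (a) follows.

On the diagonal, $\nabla\Pi=0$ and $\nabla^2\Pi=I-W$. Hence $\nabla\Psi_m=0$ there, and

$$\nabla^2\Psi_m=m(I-W)-(I-W)^2\sum_{j=0}^{m-2}(m-1-j)W^j=I-W^m.\tag{16}$$

This gives $\mathsf G_m(x)=Ax+O(\|x\|^2)$. If $\mathcal M$ is flat, normal coordinates are isometric and $\Pi$ is quadratic. Every rule then equals $x\mapsto Ax$, which proves (c).

For (b), put $\xi_j=(I-\nabla^2\Pi)^j\nabla\Pi$. The derivative of $\frac12\langle\xi_0,\xi_j\rangle$ in a direction $a$ is

$$\nabla^2\Pi(a,\xi_j)-\frac12\sum_{i=0}^{j-1}(\nabla_a\nabla^2\Pi)(\xi_i,\xi_{j-1-i}).$$

The function $\Pi$ is a sum over edges. Agent $k$ can therefore compute its component of $\xi_0$ from its own and its neighbors' points, and its component of $\xi_{j+1}$ once it also has their components of $\xi_j$. After exchanging $\phi,\xi_0,\dots,\xi_{m-2}$, it can evaluate its component of $\nabla\Psi_m$ by the last formula. ∎

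## Appendix C. Proof of Lemma 3

Use normal coordinates at $z_t$, in which $\bar u_t=0$. Then $\phi_{t+1}=u_t+O(\mu)$. By Lemma 2, the coordinates of $w_{t+1}$ are $y=Au_t+O(\mu+\|u_t\|^2)$. Formula (3) now gives the bound on $d(z_t,z_{t+1})$.

Since the Fréchet mean minimizes the sum of squared distances,

$$\|u_{t+1}\|\le\|y\|\le\rho\|u_t\|+c\|u_t\|^2+c\mu$$

for some constant $c$. As long as $\|u_t\|$ is below a small fixed threshold, this is at most $\rho_1\|u_t\|+c\mu$. For small $r_0$ and $\mu_0$, induction shows that the threshold is never reached and proves the claim. ∎

## Appendix D. Proof of Theorem 1

After $O(\log(1/\mu))$ iterations, $\|u_t\|=O(\mu)$. Fix a later $t$ and use normal coordinates at $z_t$. Write $u,\phi,y,z^+$ for the coordinates of $w_t,\phi_{t+1},w_{t+1},z_{t+1}$, and let $\chi_t=|\nabla J(z_t)|+\mu$. By (2) and (4),

$$\phi_k=u_k-\mu\Big[g_k+H_ku_k+\tfrac12Z_k(u_k)+\tfrac23R(g_k,u_k)u_k\Big]-\tfrac{\mu^2}3R(u_k,g_k)g_k+O(\mu^4).\tag{17}$$

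Since $\bar u=0$ and $\bar g=\nabla J(z_t)$, formulas (8) and (3) give

$$\bar y=O(\mu\chi_t),\qquad z^+=\bar y+O(\mu^3\chi_t).\tag{18}$$

**Step 1: the shape of the cluster.** Let $P$ be the projection onto tuples of zero mean, and let $u^*=\mu v-\mu^2EHv$. Since $(I-A)E=AP$,

$$AP(u^*-\mu g-\mu Hu^*)=u^*+O(\mu^3).$$

By (2), (17) and (18), the coordinates of $u_{t+1}$ are

$$Py+O(\mu^3)=AP(u-\mu g-\mu Hu)+O(\mu^3).$$

The coordinates of $u^*(z_{t+1})$ differ from $u^*(z_t)$ by $O(\mu|z^+|)=O(\mu^2\chi_t)$. The metric at $z^+$ is $I+O(\mu^2)$. Thus $e_t=\|u_t-u^*(z_t)\|$ satisfies

$$e_{t+1}\le(\rho+O(\mu))e_t+O(\mu^2\chi_t).$$

By (18), $\chi_{t+1}\ge(1-O(\mu))\chi_t$. Hence $e_{t+1}/\chi_{t+1}\le\rho_1e_t/\chi_t+O(\mu^2)$ for small $\mu$. The ratio starts at $O(1)$, so after another $O(\log(1/\mu))$ iterations,

$$u=\mu v-\mu^2EHv+O(\mu^2\chi_t).\tag{19}$$

**Step 2: the curvature terms.** Put $x=-Dg$, so that $Ax=v$ and $g=v-x+\bar g$. Then

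$$u=\mu v+O(\mu^2),\qquad \phi=\mu x+O(\mu\chi_t),\qquad g=v-x+O(\chi_t).$$

Add the averages of the two curvature terms in (17) to $\beta(\phi,A\phi)$. Up to $O(\mu^3\chi_t)$, the result is

$$\frac{\mu^3}{3K}\sum_kR(v_k,x_k)\big[-2v_k+(v_k-x_k)+(x_k+v_k)\big]=0.$$

Also, $\Omega_{z_t}(\phi)=\mu^3\Theta+O(\mu^3\chi_t)$. Combining (8) with (17)–(19) yields

$$z^+=-\mu\nabla J-\mu^2\,\overline{Hv}-\mu^3\Big(\tfrac12\overline{Z(v)}-\overline{HEHv}\Big)+\mu^3\Theta+O(\mu^3\chi_t).$$

**Step 3: the remaining terms are gradients.** For a tangent vector $a$, we have $\nabla_ag_k=H_ka$ and $\nabla_av=-E\nabla_ag$. The symmetry of $E$ and of each $H_k$ then gives

$$\nabla Q=\overline{Hv},\qquad \nabla S=\tfrac12\overline{Z(v)}-\overline{HEHv}.\tag{20}$$

This proves (10). ∎

## Appendix E. Proof of Lemma 4

The partial gradients of $\Phi$ are

$$\nabla_{w_k}\Phi=\mu\nabla J_k(w_k)+\log_{w_k}\phi_k,\qquad \nabla_\phi\Phi=\nabla\Psi_m(\phi)+\log_\phi w.$$

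The two steps of (5) therefore say that

$$\nabla_w\Phi(w_t,\phi_{t+1})=0,\qquad \nabla_\phi\Phi(w_{t+1},\phi_{t+1})=0.\tag{21}$$

On $\mathcal B^K\times\mathcal B^K$ we have $\nabla_w^2\Phi\preceq-(\zeta_2-\mu L)I$ and $\nabla_\phi^2\Phi\preceq-(\zeta_2-\Lambda)I$. Taylor's formula along geodesics, starting from the critical points in (21), gives

$$\Phi(w_{t+1},\phi_{t+1})\le\Phi_t-\tfrac{\zeta_2-\mu L}2d^2(w_t,w_{t+1}),$$

$$\Phi_{t+1}\le\Phi(w_{t+1},\phi_{t+1})-\tfrac{\zeta_2-\Lambda}2d^2(\phi_{t+1},\phi_{t+2}).$$

Adding these inequalities proves (12). ∎

## Appendix F. Proof of Theorem 2

We first check that the coefficients in (12) are positive, uniformly in $t$.

In case (i), let $r$ be the initial diameter. By Lemma 3, the geodesics in Lemma 4 lie in a ball of radius $O(r+\mu)$ about $z_t$. For small $r$ and $\mu$, this ball is admissible. By (16) and compactness, we may take $\Lambda=1-\lambda_{\min}(A)/2$, while $\zeta_2$ is as close to $1$ as desired.

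In case (ii), put $\varsigma=B\sqrt{-\kappa_{\min}}$. By the second variation of energy, the joint Hessian of $\frac12d^2$ in a direction $(a,b)$ is at most

$$\int_0^1\big(|V'|^2+\varsigma^2|V|^2\big)\,ds$$

for any field $V$ with end values $a,b$ along the connecting geodesic. Take $V=V_1+V_2$, where $V_1$ and $V_2$ are the parallel extensions of $a$ and $b$, multiplied by $\sinh(\varsigma(1-s))/\sinh\varsigma$ and $\sinh(\varsigma s)/\sinh\varsigma$ respectively. (For $\varsigma=0$, use $1-s$ and $s$.) The integrals for $V_1$ and $V_2$ equal $\zeta_1|a|^2$ and $\zeta_1|b|^2$. The Hessian is thus at most $2\zeta_1(|a|^2+|b|^2)$. Summing over edges shows that we may take $\Lambda=2\alpha\zeta_1<\zeta_2$.

In both cases, set $y_t=(w_t,\phi_{t+1})$ and $\delta_t=d(y_t,y_{t+1})$. Then $\Phi_t-\Phi_{t+1}\ge c\delta_t^2$ for some $c>0$. By compactness, $\Phi_t$ decreases to a finite limit $\Phi_*$, so $\sum_t\delta_t^2<\infty$.

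In the analytic case we use the standard Łojasiewicz argument [17]. By (21),

$$|\nabla\Phi(y_t)|=\big|\log_{\phi_{t+1}}w_t-\log_{\phi_{t+1}}w_{t+1}\big|=O(\delta_t).$$

The limit set of $(y_t)$ is compact. The function $\Phi$ equals $\Phi_*$ on it and is analytic near it. The Łojasiewicz inequality and a finite cover give $\vartheta\in(0,1)$ such that, for large $t$,

$$(\Phi_t-\Phi_*)^\vartheta=O(|\nabla\Phi(y_t)|)=O(\delta_t).$$

If $\Phi_t=\Phi_*$ for some $t$, the sequence is constant from then on. Otherwise, concavity gives

$$(\Phi_t-\Phi_*)^{1-\vartheta}-(\Phi_{t+1}-\Phi_*)^{1-\vartheta}\ge\frac{(1-\vartheta)c\,\delta_t^2}{(\Phi_t-\Phi_*)^\vartheta}\ge c'\delta_t.$$

In this last argument $\mu$ is fixed, and the constants may depend on it. Summing over $t$ completes the proof. ∎

## Appendix G. Proof of Lemma 5

For scalar coefficients,

$$\big\langle R(p_1\tau+q_1\nu,\;p_0\tau+q_0\nu)(p_2\tau+q_2\nu),\,\tau\big\rangle=\kappa(\tau,\nu)\,(p_1q_0-p_0q_1)\,q_2.$$

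Substituting this into (7) proves (13). Let $\hat\theta(p,q,q')$ be the polarization of $\theta$ in its second argument. If $p,q,q'\in\mathbf 1^\perp$ are eigenvectors of $W$ with eigenvalues $a,b,c\in(0,1)$, then

$$\hat\theta(p,q,q')=h(a;b,c)\,\frac1K\sum_kp_kq_kq'_k\tag{22}$$

for a polynomial $h$. We claim that $h(a;b,c)\neq0$ whenever $b\ne a$ and $a$ is the largest or the smallest of $a,b,c$.

**The rule $\mathsf F$.** Symmetrizing $(a^2-b^2)-(a-b)(1+c)$ in $b,c$ gives

$$h(a;b,c)=\tfrac12\big[(1-a)(b+c-2a)-(b-c)^2\big].\tag{23}$$

This is negative when $a$ is the largest. When $a$ is the smallest, it is positive, because $b+c-2a>0$, $|b-c|\le b+c-2a$ and $|b-c|<1-a$.

**The rule $\mathsf T_m$.** Since $\beta$ is antisymmetric, the polygon in (7) splits into triangles:

$$\Omega_z(x)=\sum_{j=1}^{m-1}\big[\beta(x,x^{(j)})+\beta(x^{(j)},x^{(j+1)})+\beta(x^{(j+1)},x)\big].$$

For three planar points, with indices modulo $3$,

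$$\sum_i(p_{i+1}q_i-p_iq_{i+1})(q_i+q_{i+1})=(q_0+q_1+q_2)\sum_i(p_{i+1}q_i-p_iq_{i+1}).$$

Indeed, the difference is a determinant with a repeated column. It follows that

$$h(a;b,c)=\frac12\sum_{j=1}^{m-1}\Big[\Delta_j(a,b)(1+c^j+c^{j+1})+\Delta_j(a,c)(1+b^j+b^{j+1})\Big],\tag{24}$$

where $\Delta_j(a,b)=(1-a^{j+1})(1-b^j)-(1-a^j)(1-b^{j+1})$. The ratio

$$\frac{1-a^{j+1}}{1-a^j}=1+\frac1{a^{-1}+\dots+a^{-j}}$$

is strictly increasing in $a$. Hence $\Delta_j(a,b)$ has the sign of $a-b$, and the claim follows.

**The network.** The network is uniform exactly when $W$ has a single eigenvalue on $\mathbf 1^\perp$. In that case $\theta\equiv0$, since $h(a;a,a)=0$.

Conversely, suppose $\theta\equiv0$. Let $a$ be the largest or the smallest eigenvalue on $\mathbf 1^\perp$, with eigenvector $p$, and choose $k$ with $p_k\ne0$. Let $q\in\mathbf 1^\perp$ be any eigenvector with a different eigenvalue. By (22) and the claim, the entrywise product $pq$ is orthogonal to every eigenvector in $\mathbf 1^\perp$. It is also orthogonal to $\mathbf 1$, because $p\perp q$. Thus $pq=0$, and so $q_k=0$.

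If $\mathbf e_k$ denotes the $k$th coordinate vector, it follows that $\mathbf e_k-\mathbf 1/K$ is an eigenvector with eigenvalue $a$. Equivalently,

$$W_{\ell k}=(1-a)/K\qquad\text{for all }\ell\ne k.$$

Apply this to both extreme eigenvalues $a,a'$, obtaining indices $k,k'$. If $k=k'$, then $a=a'$ directly. If $k\neq k'$, then $W_{kk'}=W_{k'k}$ gives $a=a'$. The network is therefore uniform. ∎

## Appendix H. Proof of Lemma 6

We treat the perturbed costs directly. The symbols $J,Q,S,\Theta$ refer to the unperturbed ones. Let $n(z)=d(z,\gamma)$ and $n_t=n(z_t)$.

In a sufficiently thin fixed tube about $\gamma$, the function $n^2$ is smooth, $|\nabla J|=O(n)$ and $|\nabla Q|=O(n)$. Positivity of the normal Hessian gives $\langle\nabla n^2,\nabla J\rangle\ge c_1n^2$ there, with $c_1>0$. Taylor's formula for $n^2$ then yields, for small $\mu$ and some $c_2>0$,

$$n\big(\exp_z(-\mu\nabla J(z))\big)\le(1-c_2\mu)\,n(z).$$

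By Lemma 3, the mean moves a total distance $O(r^2+\mu\log(1/\mu))$ before time $t_o$. It is therefore in the tube at that time if $r$ and $\mu$ are small. While it remains there, Theorem 1 gives

$$\xi_t\triangleq\log_{z_t}z_{t+1}=-\mu\nabla J-\mu^2\nabla Q+\mu^3(\Theta-\nabla S)+O(\mu^3n_t+\mu^4+\mu\delta).\tag{25}$$

Consequently $n_{t+1}\le(1-c_2\mu/2)n_t+O(\mu^3)$. The mean never leaves the tube, and $n_t=O(\mu^2)$ after $O(\mu^{-1}\log(1/\mu))$ iterations.

From then on $\xi_t=O(\mu^3)$, so $s_{t+1}-s_t=\langle\nabla s,\xi_t\rangle+O(\mu^6)$. On $\gamma$ we have $\nabla s=\tau$, $\nabla J=0$ and $\nabla^2J\,\tau=0$. The function $\langle\nabla s,\nabla J\rangle$ thus vanishes on $\gamma$ together with its differential, and it is $O(n_t^2)=O(\mu^4)$ at $z_t$. Also, $\mu^2\nabla Q=O(\mu^4)$ and $\langle\nabla s,\Theta-\nabla S\rangle=\omega+O(\mu^2)$. Substituting into (25) proves the claim. ∎

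## Appendix I. Proof of Theorem 3

By (9) and (20), the hypotheses of Lemma 6 depend only on the first and second derivatives of the costs along $\gamma$. We construct the costs near $\gamma$ and then extend them. Write $\kappa(s)=\kappa(\tau,\nu)$.

**Step 1: two patterns on the network.** By Lemma 5 and scaling, there are $p,q\in\mathbf 1^\perp$ with

$$\langle p,Ep\rangle_K=\langle q,Eq\rangle_K=1,\qquad \theta_0\triangleq\theta(-Dp,-Dq)\ne0.$$

**Step 2: a profile on the curve.** There is a trigonometric polynomial $f$ on $\gamma$ with $|f'|<1$ and

$$\oint\kappa f'(1-f'^2)\,ds\ne0.\tag{26}$$

Otherwise, scaling $f$ would give $\oint\kappa f'=\oint\kappa f'^3=0$ for every trigonometric polynomial $f$. The first identity forces $\kappa$ to be a constant, which is nonzero by hypothesis. The second then fails for $f'=\cos\psi+\cos2\psi$, where $\psi=2\pi s/\mathrm{length}(\gamma)$, because $f'^3$ has mean $3/4$. Fix $f$ as in (26), and put $b(s)=\sqrt{1-f'(s)^2}>0$.

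**Step 3: the costs.** Write points near $\gamma$ as $\exp_{\gamma(s)}\mathbf n$, with $\mathbf n\perp\tau$. For a positive function $\eta(s)$ and a normal field $\sigma(s)$, both chosen below, set

$$J=\tfrac12\eta|\mathbf n|^2,\qquad F_1=f(s),\qquad F_2=\langle\nu,\mathbf n\rangle\big(b+\langle\sigma,\mathbf n\rangle\big),$$

$$J_k=J+p_kF_1+q_kF_2.$$

The average of the $J_k$ is $J$, which satisfies the first hypothesis of Lemma 6. On $\gamma$,

$$g_k=p_kf'\tau+q_kb\nu,\qquad v_k=-(Ep)_kf'\tau-(Eq)_kb\nu.$$

Hence $Q=-\frac12(f'^2+b^2)=-\frac12$ on $\gamma$, and $\nabla Q$ is normal to $\gamma$.

We next remove this normal part, using $\nabla Q=\overline{Hv}$. The function $\eta$ does not contribute to it, since $\bar v=0$. The field $\sigma$ adds $q_k(\nu\otimes\sigma+\sigma\otimes\nu)$ to $H_k$, and therefore adds

$$-b\big(\sigma+\langle\sigma,\nu\rangle\nu\big)$$

to $\nabla Q$. This is an invertible linear function of $\sigma$ on each normal space. A unique choice of $\sigma$ thus gives $\nabla Q=0$ on $\gamma$.

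By (13), $\langle\Theta,\tau\rangle=\frac13\theta_0\kappa f'b^2$ on $\gamma$. Its mean value $\omega$ is nonzero by (26). On $\gamma$ we also have

$$S=S_0(s)+\tfrac12\eta\, b^2\|Eq\|^2,$$

where $S_0$ does not depend on $\eta$. Define $\eta$ by requiring

$$S(\gamma(s))=c_0+\int_0^s\big(\langle\Theta,\tau\rangle-\omega\big)\,ds'.$$

The right side is periodic, and $\eta>0$ when $c_0$ is large. Now $\langle\Theta-\nabla S,\tau\rangle\equiv\omega$, so all hypotheses of Lemma 6 hold.

**Step 4: extension.** We need global versions of $J,F_1,F_2$ that agree with the local ones to second order along $\gamma$. We also need a function $N\ge0$ that vanishes exactly on $\gamma$. In the smooth case, cutoff functions provide both.

In the analytic case, all functions constructed above are analytic. Cartan's Theorems A and B hold on real-analytic manifolds [18], [19]: a coherent analytic sheaf is generated by its global sections and has vanishing first cohomology. The ideal sheaf $\mathcal I$ of the closed analytic submanifold $\gamma$ is coherent. Since $H^1(\mathcal M,\mathcal I^3)=0$, every function analytic near $\gamma$ agrees to second order along $\gamma$ with a global analytic function. Theorem A and compactness give finitely many global sections of $\mathcal I$ whose common zero set is $\gamma$. Let $N$ be the sum of their squares.

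In either case, the extended $J$ vanishes on $\gamma$ and is positive at all other nearby points. Add a large multiple of $N^2$ to $J$, and hence to every $J_k$. This makes $J$ positive everywhere off $\gamma$ and does not change derivatives of order at most two on $\gamma$. Near $\gamma$, both $J$ and $|\nabla J|^2$ are comparable to $d^2(\cdot,\gamma)$, which gives the PL condition. ∎

## Appendix J. Proof of Proposition 1

Let $s$ be the longitude and $\varphi$ the latitude, and put $\psi_k=s-2\pi k/K$. Then

$$J_k=-\tfrac32+\tfrac12\sin^2\varphi+\tfrac12\cos^2\varphi\,\sin2\psi_k+\tfrac12\sin2\varphi\,\cos\psi_k.$$

Thus $J=-\frac32+\frac12\sin^2\varphi$, and the first hypothesis of Lemma 6 holds on the equator.

Let $\tau,\nu$ be the east and north unit fields. In this frame, the components of $g_k$ and $H_k$ are trigonometric polynomials in $s$ of degree at most $2$. Hence $Q$, $S$ and $\langle\Theta,\tau\rangle$ have degree at most $6$. Shifting $s$ by $2\pi/K$ permutes the agents cyclically and leaves these three functions unchanged. Since $K\ge7$, they do not depend on $s$. The antipodal map preserves every cost, so $Q$ is even in $\varphi$. The other two hypotheses of Lemma 6 therefore hold, with $\omega=\langle\Theta,\tau\rangle$.

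On the equator, $g_k=\cos2\psi_k\,\tau+\cos\psi_k\,\nu$. The tuples $(\cos2\psi_k)$ and $(\cos\psi_k)$ are eigenvectors of $W$ with eigenvalues $a$ and $b$, and $\frac1K\sum_k\cos2\psi_k\cos^2\psi_k=\frac14$. By (13) and (22),

$$\omega=-\frac{h(a;b,b)}{12(1-a^m)(1-b^m)^2}.$$

For $\mathsf F$, formula (23) gives $h(a;b,b)=(1-a)(b-a)$. For $\mathsf T_2$, formula (24) gives $h(a;b,b)=(a-b)(1-a)(1-b^3)$. These values yield (15). ∎
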